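\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand\myparagraph[1]{\vskip0.05in\noindent{\it #1.}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\SigHat}{\widehat{\Sigma}}
\newcommand{\Cmin}{C_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{Short Sparsistency Proofs for Greedy Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the sparsistency theorems of Johnson, Jalali and Ravikumar for two forward-backward greedy estimators of a Gaussian graphical model, one global and one nodewise. We prove the nodewise theorem from one two-sided inequality and a double count. The proof gives the full $O(d\log p)$ sample complexity under the standard restricted eigenvalue condition, with weaker requirements on the sparsity level, the threshold and the signal. The assumption printed for the global theorem is satisfied by no model. We restrict it to positive semidefinite directions, correct the constant in the signal condition, and prove the theorem from the stopping rules alone. That assumption makes the constants grow with the dimension. A counterexample shows that the dimension-free version, which assumes only bounded eigenvalues, is false even with unlimited data.
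\end{abstract}

\section{Introduction}

\myparagraph{Sparse inverse covariance estimation}
The graph of a Gaussian Markov random field is the support of its inverse covariance matrix. When there are $p$ variables and each has fewer than $d$ neighbors, one hopes to learn this graph from about $d\log p$ samples. Johnson, Jalali and Ravikumar \cite{JJR12} state such a guarantee for two greedy methods. Their Theorem~1 concerns greedy minimization of the Gaussian negative log-likelihood. Their Theorem~2 concerns greedy regression of each variable on the others.

\myparagraph{State of the art: analyses of greedy methods}
The forward-backward algorithm and its first analysis are due to Zhang \cite{ZhangFoBa}. Both theorems of \cite{JJR12} are deduced from a theorem for general losses in \cite{JJR11}. That theorem rests on four lemmas, which treat the forward step, the backward step, the estimation error and the stopping size. Liu, Fujimaki and Ye \cite{LFY} sharpen it by comparing the iterates with an optimal sparse fit. Their bound on the size of the active set is cubic in the restricted condition number $\rho$. For forward selection alone, Zhang \cite{ZhangOMP} obtains a bound of order $\rho\log\rho$ times the sparsity, by two nested inductions over blocks of sorted coefficients. Cohen, Dahmen and DeVore \cite{CDD} simplify that induction.

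\myparagraph{Our approach}
For the nodewise method, we bound the excess loss above and below by sums over the missing neighbors. This one inequality excludes both kinds of error at termination. It also bounds the size of the active set, by a double count. No estimation error bound or induction over blocks is needed. The comparison with the fit on the true support comes from \cite{ZhangFoBa,LFY}, the one-step progress bound from \cite{SSZ}, and the idea of sorting the coefficients and discarding the small ones from \cite{ZhangOMP}. We have not seen the double count elsewhere. For the global method, we apply a gradient inequality for $-\log\det$ once, at the output. That inequality is a case of self-concordance \cite{Nesterov}, and we derive it in one line.

\myparagraph{Scope of the results}
The printed statements need repairs, and Section~\ref{SecCompare} justifies each of them.
\begin{itemize}
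\item The nodewise theorem is proved in full. Its restricted eigenvalue assumption is read as a bound on the quadratic form, which is how \cite{JJR12} uses it. With the printed bound on $\|\Sigma^*_{\backslash r}\Delta\|$ in its place, the theorem is false (Proposition~\ref{PropRook}).
\item The global theorem is vacuous as printed. We prove it with the printed inequality required only in positive semidefinite directions, and with a corrected constant in the signal condition. This assumption forces $\rho\ge\sqrt p$, so the result is \emph{not} a dimension-free $O(d\log p)$ guarantee. Under eigenvalue bounds alone, the theorem is false for every choice of constants (Proposition~\ref{PropExpander}).
\item In both theorems, the constant $c_2$ in the failure probability $c_1e^{-c_2n}$ has to depend on the stopping threshold. We make this dependence explicit.
\end{itemize}

\section{Problem Setup}

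\subsection{Gaussian graphical models}

We observe $n$ independent samples of $X\sim N(0,\Sigma^*)$ in $\mathbb R^p$, where $p\ge2$. Let $\SigHat=\frac1n\sum_kX^{(k)}X^{(k)T}$ and $\Theta^*=(\Sigma^*)^{-1}$. The edge set $E^*$ consists of the pairs $\{i,j\}$ with $i\neq j$ and $\Theta^*_{ij}\ne0$. Let $d$ be the largest number of non-zero entries in a row of $\Theta^*$, counting the diagonal. We write $\langle A,B\rangle=\tr(AB)$ for symmetric matrices, and $\|\cdot\|$ for the Euclidean or spectral norm.

Apart from the scalar Gaussian tail bound, the two theorems use one outside result \cite[Theorem II.13]{DS}. For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Take $t=\alpha\sqrt n/6$ with $0<\alpha\le1$. Then, for a fixed index set $T$ and $n\ge36|T|/\alpha^2$,
\begin{equation}\label{EqWishart}
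\mathbb P\Big[(1-\alpha)\Sigma^*_{TT}\preceq\SigHat_{TT}\preceq(1+\alpha)\Sigma^*_{TT}\Big]\ge1-2e^{-n\alpha^2/72}.
\end{equation}

\subsection{Forward Backward Greedy}

Fix a loss $\Loss$, a stopping threshold $\epsilon>0$ and a backward factor $\nu\in(0,1)$. The \emph{fit} of a set $S$ of coordinates minimizes $\Loss$ over the parameters supported on $S$, and $\Loss(S)$ denotes its loss. The \emph{gain} $\delta(S)$ is the largest decrease obtainable from this fit by changing one coordinate outside $S$. It is zero if there is no such coordinate. The algorithm starts from the fit of $S=\emptyset$ and alternates two steps.
\begin{itemize}
\item[] \emph{Forward step.} If $\delta(S)\le\epsilon$, output $S$. Otherwise record $\delta_{|S|}:=\delta(S)$, add a coordinate that attains this gain, and refit.
\item[] \emph{Backward step.} While setting some coordinate of $S$ to zero raises the loss by at most $\nu\delta_{|S|-1}$, remove the cheapest such coordinate and refit.
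\end{itemize}
This is the pseudocode of \cite{JJR12}, with an off-by-one index in the backward test corrected. The prose of \cite{JJR12} uses the cutoff $\nu\epsilon$ instead. Everything below holds for either cutoff.

Call the active set \emph{stable} at the start of a forward step. Setting any coordinate of a stable set to zero raises the loss by more than $\nu\epsilon$. The output is stable and has gain at most $\epsilon$.

\begin{lemma}\label{LemChain}
Suppose all fits exist. At any time, let $S_k$ be the active set, of size $k$, and for $i<k$ let $S_i$ be the most recent active set of size $i$. Then each such $S_i$ is stable, and
\[
\Loss(S_i)-\Loss(S_{i+1})\ge\delta_i=\delta(S_i)>\epsilon\qquad(0\le i<k).
\]
Moreover, the algorithm terminates.
\end{lemma}

\begin{proof}
The algorithm left each $S_i$ by a forward step, and a forward step appends a valid inequality to the list. A removal replaces $S_{k-1}$ by a set of loss at most $\Loss(S_k)+\nu\delta_{k-1}<\Loss(S_{k-1})$, which preserves the remaining inequalities. Both moves strictly decrease $(\Loss(S_0),\dots,\Loss(S_k),\infty,\infty,\dots)$ in lexicographic order, and this sequence has finitely many possible values.
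\end{proof}

\section{Greedy Gaussian MLE}\label{SecGlobal}

The global method uses the loss
\[
\Loss(\Theta)=\langle\Theta,\SigHat\rangle-\log\det\Theta,\qquad\nabla\Loss(\Theta)=\SigHat-\Theta^{-1},
\]
with $\Loss=\infty$ unless $\Theta\succ0$. Its coordinates are the pairs $\{i,j\}$, and every fit also optimizes the diagonal. So at the fit of $S$, the gradient vanishes on $S$ and on the diagonal. All fits exist when $\SigHat\succ0$. Rescaling the variables does not change the active sets, and for standardized data the initial fit is the identity, as in \cite{JJR12}.

The assumption in \cite{JJR12} asks that
\begin{equation}\label{EqPrinted}
\Cmin\|\Delta\|_F\le\langle\Sigma^*,\Delta\rangle\le\rho\,\Cmin\|\Delta\|_F
\end{equation}
for all sparse symmetric $\Delta$. This cannot hold for both $\Delta\neq0$ and $-\Delta$, so we weaken it.

\medskip\noindent{\bf Assumption G:}
Let $\Cmin>0$, $\rho\ge1$ and $\eta\ge2+4\rho^2\big(\sqrt{(\rho^2-\rho)/d}+\sqrt2\big)^2$. Inequality \eqref{EqPrinted} holds for every \emph{positive semidefinite} $\Delta$ with at most $\eta d$ non-zero entries per row.

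\medskip
The choice $\Delta=e_ie_i^T$ gives $\Sigma^*_{ii}\ge\Cmin$, and then $\Delta=I$ gives $p\le\rho^2$. Since $\eta d\ge4\rho^2(\rho^2-\rho+2)\ge\rho^4$, the sparsity restriction on $\Delta$ is inactive. Taking $\Delta=vv^T$ and $\Delta=\Sigma^*$, we obtain
\begin{equation}\label{EqConseq}
\Sigma^*\succeq\Cmin I,\qquad\|\Sigma^*\|_F\le\rho\,\Cmin,\qquad p\le\rho^2\le\eta d/\rho^2 .
\end{equation}
Conversely, every model satisfies Assumption G with $\Cmin=\lambda_{\min}(\Sigma^*)$ and $\rho=\|\Sigma^*\|_F/\Cmin$.

Put $\bar\epsilon=\min(\epsilon,1/4)$. The next lemma turns the two stopping rules into entrywise bounds.

\begin{lemma}\label{LemEdge}
Let $\Theta$ be the fit of $S$, and let $w_{ij}=(\SigHat_{ii}\SigHat_{jj})^{1/2}$.
\begin{itemize}
\item[(i)] If $\delta(S)\le\delta$ with $0<\delta\le1/4$, then $|\nabla\Loss(\Theta)_{ij}|\le2w_{ij}\sqrt\delta$ for all $\{i,j\}\notin S$.
\item[(ii)] If $S$ is stable, then $|\Theta_{ij}|>\sqrt{\nu\bar\epsilon}/(2w_{ij})$ for all $\{i,j\}\in S$.
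\end{itemize}
\end{lemma}

\begin{proof}
Let $W=\Theta^{-1}$. It has the same diagonal as $\SigHat$, so $|W_{ij}|\le w_{ij}$. Adding $t$ to $\Theta_{ij}$ and $\Theta_{ji}$ multiplies the determinant by $(1+t(W_{ij}+w_{ij}))(1+t(W_{ij}-w_{ij}))$. For $|t|w_{ij}\le1/4$ both factors are at least $1/2$, so the matrix stays positive definite. Since
\begin{equation}\label{EqLog}
\log(1+x)\ge x-x^2\qquad(x\ge-1/2),
\end{equation}
the change in the loss is at most $2t\,\nabla\Loss(\Theta)_{ij}+4t^2w_{ij}^2$. For (i), take $t=\pm\sqrt\delta/(2w_{ij})$ and note that the change is at least $-\delta$. If (ii) failed, then $t=-\Theta_{ij}$ would raise the loss by at most $\nu\bar\epsilon$, contradicting stability.
\end{proof}

\begin{theorem}[Global Greedy Sparsistency]\label{ThmGlobal}
Let Assumption G hold, and put $c=10^5\rho^4/\nu$ and $K=6c\rho^2$. Suppose that
\[
\epsilon\ge\frac{2c\eta}{\rho^2}\,\frac{d\log p}{n},\qquad
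\min_{\{i,j\}\in E^*}|\Theta^*_{ij}|\ge\frac{\rho\sqrt{8\epsilon}}{\Cmin},\qquad n>Kd\log p .
\]
Then, with probability at least $1-2e^{-n\bar\epsilon/(2c)}$, the output $\widehat E$ satisfies:
\begin{itemize}
\item[(a)] {\bf No False Exclusions:} $E^*\setminus\widehat E=\emptyset$.
\item[(b)] {\bf No False Inclusions:} $\widehat E\setminus E^*=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale so that $\Cmin=1$. Put $\theta=\rho\sqrt{8\epsilon}$ and $\xi=\sqrt{\nu\bar\epsilon}/(50\rho)\le0.01$. The hypotheses and \eqref{EqConseq} give $n\bar\epsilon\ge cp$, so \eqref{EqWishart} applies to the full index set with $\alpha=\xi/\rho$. Hence, with the stated probability, $\|\SigHat-\Sigma^*\|_F\le\alpha\|\Sigma^*\|_F\le\xi$. On this event $\SigHat\succ0$ and $w_{ij}\le\|\SigHat\|_F/\sqrt2\le1.01\rho/\sqrt2$ for $i\ne j$.

Let $\Theta$ be the final fit, and put $W=\Theta^{-1}$, $\Delta=\Theta-\Theta^*$ and $x=\|\Delta\|_F$. Let $Z$ agree with $\SigHat-W$ on the missing edges and vanish elsewhere. At every other entry, either $\SigHat-W$ or $\Delta$ is zero. Since $\Sigma^*\succeq I$ and $\|\Theta\|\le1+x$,
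\begin{equation}\label{EqMono}
\frac{x^2}{1+x}\le\tr(\Sigma^*\Delta W\Delta)=\langle\Sigma^*-W,\Delta\rangle\le(\|Z\|_F+\xi)\,x .
\end{equation}

Each row of $\Theta^*-I/2$ has norm at most $1/2$, because $0\prec\Theta^*\preceq I$. Therefore $(d-1)\theta^2\le1/4$. In particular, $\epsilon\le1/4$ unless $E^*$ is empty, in which case $Z=0$. On each missing edge, Lemma~\ref{LemEdge}(i) gives $|Z_{ij}|\le0.505\,\theta\le0.505|\Delta_{ij}|$ and also $Z_{ij}^2\le2\epsilon(\SigHat_{ii}^2+\SigHat_{jj}^2)$. Summing over the entries,
\[
\|Z\|_F\le0.505\,x,\qquad\|Z\|_F^2\le4\epsilon(d-1)\|\SigHat\|_F^2\le1.01^2/8<0.36^2 .
\]
The second bound and \eqref{EqMono} give $x/(1+x)\le0.4$, that is, $1/(1+x)\ge0.6$. The first bound and \eqref{EqMono} then give $0.6x\le0.505x+\xi$, so
\[
x\le11\xi<\sqrt{\nu\bar\epsilon}/(2\rho)<\theta .
\]
A missing edge would force $x\ge\theta$. A false edge would force $x>\sqrt{\nu\bar\epsilon}/(2\rho)$, by Lemma~\ref{LemEdge}(ii). So there is neither.
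\end{proof}

\section{Greedy Neighborhood Estimation}\label{SecNbd}

Fix a node $r$ with neighborhood $S^*$ of size $s\le d-1$. Let $y\in\mathbb R^n$ hold the samples of $X_r$, and let the columns of $\mathbf X$ hold the samples of the other variables. Then $y=\mathbf X\Gamma^*+z$, where $\Gamma^*_j=-\Theta^*_{rj}/\Theta^*_{rr}$. The noise $z\sim N(0,\sigma^2I)$ is independent of $\mathbf X$, with $\sigma^2=1/\Theta^*_{rr}$. The nodewise method uses the loss
\[
\Loss(\Gamma)=\frac1{2n}\|y-\mathbf X\Gamma\|^2,\qquad\text{with Hessian }H=\SigHat_{\backslash r}.
\]

\noindent{\bf Assumption N:}
Let $\Cmin>0$, $\rho\ge1$ and $\eta\ge1+8\rho+3\rho\log\rho$. Every $\eta d$-sparse vector $\Delta$ satisfies
\[
\Cmin\|\Delta\|^2\le\Delta^T\Sigma^*_{\backslash r}\Delta\le\rho\,\Cmin\|\Delta\|^2 .
\]

The value of $\eta$ in \cite{JJR12} is at least $2+8\rho^2$, so it is admissible here. Put
\[
m=\tfrac45\Cmin,\qquad M=\tfrac65\rho\,\Cmin,\qquad\kappa=M/m=\tfrac32\rho,
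\]
and note that $2\kappa(1+\log3\kappa)\le\eta-1$. Let $\bar\Gamma$ be the fit of $S^*$, and give each $j\in S^*$ the weight $a_j=\frac m2\bar\Gamma_j^2$. The next two lemmas are deterministic. They assume the following conditions, which we then verify with high probability:
\begin{gather}
m\|\Delta\|^2\le\Delta^TH\Delta\le M\|\Delta\|^2\quad\text{for all $\eta d$-sparse $\Delta$},\label{EqRE}\\
\|\nabla\Loss(\bar\Gamma)\|_\infty^2\le\frac{m^2\nu\epsilon}{2M},\qquad a_j>\kappa\epsilon\quad\text{for all }j\in S^*.\label{EqNoise}
\end{gather}

\begin{lemma}\label{LemSandwich}
If $S$ is stable and $|S|+s\le\eta d$, then
\[
\sum_{j\in S^*\setminus S}a_j\;\le\;\Loss(S)-\Loss(S^*)\;\le\;\kappa\sum_{j\in S^*\setminus S}\min\{a_j,\delta(S)\}.
\]
The first inequality is strict if $S\not\subseteq S^*$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the fit of $S$ and $\delta=\delta(S)$. Since $H_{jj}\le M$, we have $\nabla_j\Loss(\Gamma)^2\le2M\delta$ for $j\notin S$, and stability gives $\Gamma_j^2>2\nu\epsilon/M$ for $j\in S$. By \eqref{EqRE}, for any $u$ and any $\Delta$ supported on $S\cup S^*$,
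\begin{equation}\label{EqSep}
\Loss(u+\Delta)-\Loss(u)\ge\sum_j\Big(\nabla_j\Loss(u)\,\Delta_j+\frac m2\Delta_j^2\Big).
\end{equation}

For the lower bound, take $u=\bar\Gamma$ and $\Delta=\Gamma-\bar\Gamma$. The gradient vanishes on $S^*$. So the $j$th term equals $a_j$ on $S^*\setminus S$ and is non-negative on $S^*\cap S$. It is positive on $S\setminus S^*$, where \eqref{EqNoise} gives $|\nabla_j\Loss(\bar\Gamma)|<\frac m2|\Gamma_j|$.

For the upper bound, let $A=\{j\in S^*\setminus S:a_j\le\delta\}$, and obtain $\Gamma'$ from $\bar\Gamma$ by setting the coordinates in $A$ to zero. By \eqref{EqRE}, $\Loss(\Gamma')\le\Loss(S^*)+\kappa\sum_{j\in A}a_j$. Now take $u=\Gamma$ and $\Delta=\Gamma'-\Gamma$ in \eqref{EqSep}. A term can be negative only if $j\in S^*\setminus(S\cup A)$, and it is then at least $-\nabla_j\Loss(\Gamma)^2/(2m)\ge-\kappa\delta$. Hence $\Loss(S)\le\Loss(\Gamma')+\kappa\delta\,|S^*\setminus(S\cup A)|$.
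\end{proof}

The same inequality keeps the active set small.

\begin{lemma}\label{LemSize}
Every stable set has at most $(\eta-1)s$ elements.
\end{lemma}

\begin{proof}
Suppose not, and let $S_k$ be the first stable set of size $k>(\eta-1)s$. Each round adds one coordinate, so $k+s\le\eta s+1\le\eta d$. Thus Lemma~\ref{LemSandwich} applies to all the sets $S_0,\dots,S_k$ of Lemma~\ref{LemChain}. Their excess losses $R_i=\Loss(S_i)-\Loss(S^*)$ are non-negative and satisfy $R_i-R_{i+1}\ge\delta_i>0$.

Label $S^*$ so that $a_1\le\dots\le a_s$. Put $T_j=a_1+\dots+a_j$, with $T_0=0$, and define the intervals $I_j=[\frac23T_j,\,2\kappa T_j)$.

Fix $i<k$. Let $l$ be the largest index with $T_l\le R_i/(2\kappa)$, and let $q$ count the elements of $S^*\setminus S_i$ with label above $l$. The two sides of Lemma~\ref{LemSandwich} give
\[
R_i\le\kappa T_l+\kappa q\delta_i\le\tfrac12R_i+\kappa q\delta_i,\qquad T_{l+q}\le T_l+R_i\le\tfrac32R_i .
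\]
So $q\ge R_i/(2\kappa\delta_i)$, and $R_i$ lies in each of the $q$ intervals $I_{l+1},\dots,I_{l+q}$. Summing over $i$,
\[
k\le2\kappa\sum_{j=1}^s\ \sum_{i<k:\,R_i\in I_j}\frac{\delta_i}{R_i}.
\]
Each inner sum runs over consecutive indices, and its last term is at most $1$. Its other terms are at most $\log(R_i/R_{i+1})$, and these telescope to at most $\log3\kappa$. Therefore $k\le2\kappa(1+\log3\kappa)s\le(\eta-1)s$, a contradiction.
\end{proof}

\begin{theorem}[Neighborhood Greedy Sparsistency]\label{ThmNbd}
Let Assumption N hold, and suppose that
\[
\epsilon\ge\frac{36\rho^2\sigma^2}{\nu}\,\frac{\log p}{n},\qquad
\min_{j\in S^*}|\Gamma^*_j|\ge\sqrt{9\rho\epsilon/\Cmin},\qquad n\ge7200\,\eta\,d\log p .
\]
Put $c_2=\min\{1/3600,\ \nu\epsilon/(18\rho^2\sigma^2)\}$. Then, with probability at least $1-\frac4pe^{-c_2n}$, the output $\widehat S$ satisfies:
\begin{itemize}
\item[(a)] {\bf No False Exclusions:} $S^*\setminus\widehat S=\emptyset$.
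\item[(b)] {\bf No False Inclusions:} $\widehat S\setminus S^*=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that \eqref{EqRE} and \eqref{EqNoise} hold. By Lemma~\ref{LemSize}, we may apply Lemma~\ref{LemSandwich} to the output, which gives
\[
\sum_{j\in S^*\setminus\widehat S}a_j\le\Loss(\widehat S)-\Loss(S^*)\le\kappa\epsilon\,|S^*\setminus\widehat S| .
\]
Every $a_j$ exceeds $\kappa\epsilon$, so (a) holds. Both ends are then zero, so the first inequality is not strict, and (b) holds.

It remains to verify the two conditions. Apply \eqref{EqWishart} with $\alpha=1/5$ to every set of $\min(\lfloor\eta d\rfloor,p-1)$ variables other than $r$. This shows that \eqref{EqRE} fails with probability at most $2p^{\eta d}e^{-n/1800}\le\frac2pe^{-c_2n}$.

Now condition on a design $\mathbf X$ satisfying \eqref{EqRE}, and let $\Pi$ be the orthogonal projection onto the span of its columns in $S^*$. For $j\in S^*$, the error $\bar\Gamma_j-\Gamma^*_j$ is a centered Gaussian of variance at most $\sigma^2/(mn)$. For $j\notin S^*$, the entry $\nabla_j\Loss(\bar\Gamma)=-\mathbf X_j^T(I-\Pi)z/n$ is a centered Gaussian of variance at most $\sigma^2M/n$. Put $t^2=n\nu\epsilon/(2\kappa^2\sigma^2)\ge8\log p$. All these variables lie within $t$ standard deviations of zero, except with probability $2pe^{-t^2/2}\le\frac2pe^{-c_2n}$. This gives the gradient bound in \eqref{EqNoise}. It also gives $|\bar\Gamma_j-\Gamma^*_j|\le\sqrt{\rho\epsilon/\Cmin}$ on $S^*$, so that $a_j\ge\frac m2\cdot4\rho\epsilon/\Cmin=\frac85\rho\epsilon>\kappa\epsilon$.
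\end{proof}

Theorem~2 of \cite{JJR12} assumes $\epsilon\ge(8c\rho\eta/\Cmin)\,d\log p/n$ for an unspecified constant $c$, and $\min_j|\Gamma^*_j|\ge\sqrt{32\rho\epsilon/\Cmin}$. With $c=\sigma^2\Cmin/\nu$, these imply our first two hypotheses. If the hypotheses hold at every node, a union bound recovers the whole graph with probability at least $1-4e^{-c_2n}$, where $c_2$ is the smallest of the nodewise constants.

\section{Comparisons to the Original Statements}\label{SecCompare}

This section explains the differences between our statements and those of \cite{JJR12}. The proofs above do not depend on it.

\subsection{Sample Complexity}

The printed nodewise threshold is of order $d\log p/n$. Since $\Cmin\|\Gamma^*\|^2\le\Sigma^*_{rr}$, the signal condition forces $\epsilon=O(1/d)$ at a node with $d-1\ge1$ neighbors. With the other constants fixed, the printed hypotheses therefore need $n$ of order $d^2\log p$. Theorem~\ref{ThmNbd} allows a threshold of order $\log p/n$, as the regression results of \cite{ZhangFoBa,LFY} do, and so avoids this extra factor.

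The exponent $c_2$ cannot be independent of $\epsilon$. Take $p=2$, $\Sigma^*=I$ and $\epsilon=c'/n$ for any constant $c'$. For either method, the first gain is of the order of the squared sample correlation. By the central limit theorem, it exceeds $\epsilon$ with probability bounded away from zero. The false edge is then kept, because removing it costs at least that gain.

\subsection{Minimum Non-Zero Values}

The printed global signal condition is $\min|\Theta^*_{ij}|\ge\sqrt{8\epsilon/\rho^2}$, which weakens as $\rho$ grows. Take two unit-variance variables with correlation $1/2$, and $\epsilon=1$. Assumption G and this condition hold for large $\rho$, and the other hypotheses then hold for large $n$. But the total available decrease in loss tends to $\log(4/3)<1$, so the edge is missed.

For comparison, inserting the curvature bounds claimed in \cite[Lemma 2]{JJR12} into \cite[Theorem 1]{JJR11} gives the signal level $\rho\sqrt{128\epsilon}/\Cmin$. Theorem~\ref{ThmGlobal} needs a quarter of that.

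\subsection{Parameter Restrictions}

\subsubsection{Expander Graphs}

A dimension-free repair of \eqref{EqPrinted} would impose it only for $\Delta=vv^T$, or would replace its middle term by $\|\Sigma^*\Delta\|_F$. Both versions follow from $\Cmin I\preceq\Sigma^*\preceq\rho\,\Cmin I$. Even this stronger hypothesis does not suffice, however large the constant $b$ in the signal condition.

\begin{proposition}\label{PropExpander}
Fix $b>0$. For infinitely many $d$ and every $p\ge d$, there are a model with $\frac23I\preceq\Sigma^*\preceq2I$ and a threshold $\epsilon$ of order $d^{-2}$ such that $\min_{E^*}|\Theta^*_{ij}|=b\sqrt\epsilon$ and the global method has $\mathbb P[\widehat E=E^*]\to0$ as $d\to\infty$, uniformly over $p\geq d$ and $n\ge p^3$.
\end{proposition}

For $p=d$ large, a requirement $\epsilon\ge c\,d\log p/n$ already forces $n\ge p^3$. So the method fails at every admissible sample size.

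\begin{proof}
Fix $k\ge3$ with $h:=\sqrt k/4>16b^2$, and put $a=h/k$. By Friedman's theorem \cite{Friedman} (see also \cite[Theorem 1]{Bordenave}), for all large even $d$ there is a $k$-regular graph on $d$ vertices whose adjacency eigenvalues, except the top one, have absolute value at most $2\sqrt k$. Let $A$ be its adjacency matrix and $u$ its constant unit eigenvector, both padded with zeros to dimension $p$. Define
\[
\Theta^0=I+aA,\qquad\Theta^*=\Theta^0-h\,uu^T,\qquad\epsilon=\Big(\frac{h}{bd}\Big)^2 .
\]
Then $\Theta^*u=u$ and $\|\Theta^*-I\|\le1/2$. For large $d$, the true graph is a clique with $N=\binom d2$ edges, and its smallest entry has magnitude $h/d=b\sqrt\epsilon$. We show that too little loss remains to pay for the second half of these edges.

All asymptotics are as $d\to\infty$ with $k$ fixed. We have $\mathbb E\|\SigHat-\Sigma^*\|_F^2=((\tr\Sigma^*)^2+\|\Sigma^*\|_F^2)/n\le8/d$. So, with probability $1-o(1)$, both $\|\SigHat-\Sigma^*\|_F$ and $\|\SigHat^{-1}-\Theta^*\|_F$ are $o(1)$. Work on this event, where $\|\SigHat^{-1}\|\le2$, and put $R(\Theta)=\Loss(\Theta)-\Loss(\SigHat^{-1})\ge0$. By \eqref{EqLog} and by direct computation, respectively,
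\[
R(I)\le\|\SigHat-I\|_F^2\le2d,\qquad R(\Theta^0)=h-\log(1+h)+o(1)\le h .
\]

Suppose the output is $E^*$, and take $S_0,\dots,S_N$ from Lemma~\ref{LemChain}. The gains sum to at most $2d$, so some $i\le N/2$ has $\delta_i=O(1/d)$. Let $\Theta$ be the fit of $S_i$, and let $B$ be the adjacency matrix of the edges of $A$ that are absent from $S_i$. Convexity and Lemma~\ref{LemEdge}(i) give
\begin{equation}\label{EqUp}
R(\Theta)\le R(\Theta^0)-a\langle\nabla\Loss(\Theta),B\rangle\le h+o(1)\,\|B\|_F^2 .
\end{equation}
Next let $t=a/(16k)$, so that $t\|B\|\,\|\SigHat^{-1}\|\le1/2$. Since $\langle B,\Theta\rangle=0$,
\[
\Loss(\Theta)=\langle\SigHat+tB,\Theta\rangle-\log\det\Theta\ge p+\log\det(\SigHat+tB).
\]
The entries of $\SigHat^{-1}$ on the edges of $A$ are $a-o(1)\ge a/2$. Applying \eqref{EqLog} to the eigenvalues of $t\SigHat^{-1/2}B\SigHat^{-1/2}$, we get
\[
R(\Theta)\ge t\langle\SigHat^{-1},B\rangle-4t^2\|B\|_F^2\ge\tfrac14ta\|B\|_F^2 .
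\]
With \eqref{EqUp}, this yields $R(\Theta)\le2h$ for large $d$. But at least $N/2$ gains remain after $S_i$, so $R(\Theta)\ge N\epsilon/2\ge h^2/(8b^2)>2h$, a contradiction.
\end{proof}

We leave open which further conditions would give the global method a dimension-free $O(d\log p)$ guarantee.

\subsubsection{Rook's Graphs}

The printed nodewise assumption is $\Cmin\|\Delta\|\le\|\Sigma^*_{\backslash r}\Delta\|\le\rho\,\Cmin\|\Delta\|$ for $\eta d$-sparse $\Delta$. If it is imposed on each principal submatrix of size at most $\eta d$, it is the inequality of Assumption N. If the norm runs over all $p-1$ coordinates, it is too weak.

\begin{proposition}\label{PropRook}
With the norm taken over all coordinates, there is a model that satisfies the hypotheses of \cite[Theorem 2]{JJR12} for all large $n$, but for which the nodewise method fails with probability tending to one.
\end{proposition}

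\begin{proof}
Let $q$ be large and let $u$ be the constant unit vector in $\mathbb R^q$. Put $P=uu^T$, $U=I\otimes u$ and $\Lambda=q^{1/4}$. Give $X_{\backslash r}\in\mathbb R^{q+q^2}$ the inverse covariance
\[
Q=\begin{pmatrix}I+(\Lambda-1)P&-U^T/2\\-U/2&(2+\Lambda^{-1})I-P\otimes I-I\otimes P\end{pmatrix}.
\]
The vectors $v=(u,0)$ and $w=(0,u\otimes u)$ span an invariant plane. On this plane $Q$ is positive definite, with
\[
Q^{-1}v=\tfrac43\big(\Lambda^{-1}v+\tfrac12w\big),\qquad Q^{-1}w=\tfrac43\big(\tfrac12v+\Lambda w\big).
\]
On its orthogonal complement, the eigenvalues of $Q$ lie in $[\frac12,\frac72]$. Let $X_r$ be $v^TX_{\backslash r}$ plus an independent standard Gaussian. Then $\Gamma^*=v$ and $d=2q+1$.

A unit vector $\Delta$ with $O(q)$ non-zero entries has $w^T\Delta=O(q^{-1/2})$. Hence $Q^{-1}\Delta=\frac23(v^T\Delta)w+Q^{-1}\Delta_\perp+o(1)$, where $\Delta_\perp$ is the component orthogonal to the plane. The norm of this vector lies between $\frac27-o(1)$ and $2+o(1)$. So the printed assumption holds with $\Cmin=1/4$, $\rho=9$ and the least admissible $\eta$.

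The printed signal condition holds with $\epsilon=\Cmin/(32\rho q)$. As $n\to\infty$, the first gain tends to $\max_j(Q^{-1}v)_j^2/(2(Q^{-1})_{jj})$. This is $O(q^{-3/2})$, because $(Q^{-1})_{jj}\ge1/Q_{jj}\ge1/3$. For large $q$ it is below $\epsilon$, so the algorithm outputs the empty set with probability tending to one.
\end{proof}

\end{document}
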